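# Spurious Fixed Points of Surrogate Algorithms for Nonconvex Sparse Learning Are Abundant but Unreachable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonconvex penalized regression usually show that some region of the parameter space contains no bad stationary point. This paper proves that a guarantee survives far beyond the regions where that is true, because the bad points are hard to find. For Gaussian designs with $p\ge n^3$, the SCAD and MCP objectives have exponentially many inaccurate local minimizers with only $O(n/\log p)$ variables. Yet any algorithm that selects variables from gradient information must examine a fixed fraction of $n$ variables before it can reach one, whatever its step sizes, momentum or number of iterations. This holds for every penalty level above the universal threshold, and the fraction exceeds $0.72$ for the standard SCAD. At a larger penalty level, and for correlated designs too, inaccurate stationary points with up to $0.99n$ variables cannot even be approached with fewer than order $n/\log n$ matrix–vector products, or by noise-stable algorithms. No sparsity or $\ell_1$ constraint is added to the objective.

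## 1. Introduction

Nonconvex penalties such as SCAD [3] and MCP [22] remove the bias of the lasso, at the price of an objective $f$ with many stationary points. In practice one minimizes a sequence of surrogates,
$$
\beta^{(t+1)}\in\arg\min_\beta\ f(\beta)+\Delta_\psi(\beta,\beta^{(t)}),\tag{1}
$$
where $\Delta_\psi$ is a generalized Bregman function. She, Wang and Jin [14] showed that (1) covers iterative thresholding, local linear approximation (LLA) [24], DC programming and other methods, and they added momentum to it. They also set the statistical goal that concerns us here: the computed solution should be accurate without a careful initialization and without a side constraint.

Their Theorems 3 and 5 reach this goal under a regularity condition imposed on all of $\mathbb R^p$. When $p>n$, the condition excludes SCAD and MCP. Along the null space of the design its left-hand side grows quadratically, while its right-hand side stays bounded.

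Other theories restrict the stationary points considered. These may lie in an $\ell_1$ ball [10, 11], be connected to the origin [6], or be sparse enough for a restricted eigenvalue condition to apply [19, 23]. For Gaussian designs the last requirement allows order $n/\log p$ variables. Further results treat particular algorithms with particular starts [5, 20]. Recent work on related models locates where spurious minimizers disappear altogether [12, 13].

We take a different route. Inaccurate local minimizers do appear at order $n/\log p$ variables, so no statement about all stationary points can extend past that size. We prove that three broad classes of algorithms nevertheless cannot reach them until their size is proportional to $n$. An algorithm in these classes may fail by producing a nearly saturated fit, which the user can see. It does not fail by converging to a sparse wrong one. When $\log p$ is a power of $n$, the two sizes differ by a power of $n$.

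The closest ideas come from random optimization. Overlap gap arguments [7, 21] rule out stable algorithms, and in sparse regression they have been used to explain why the *truth* is hard to find [8]. Huang and Sellke [9] showed that stable local optima of spin glasses are hard to find. Bogdanov, Rosen, Vafa and Vaikuntanathan [1] studied the hardness of finding grid vectors that a Gaussian matrix contracts. To our knowledge, hardness has not previously been used to prove that a nonconvex sparse estimator is accurate.

Section 2 gives the setup and shows that spurious fixed points are abundant. Section 3 treats working-set algorithms, and Section 4 treats first-order and stable algorithms. Section 5 summarizes. All proofs are in the Appendix.

**Notation.** The symbols $C,c$ denote positive constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $X_j$ for a column of $X$, $X_K$ for a column submatrix, and $s_{\min}$ for the smallest singular value. Let $\ell=\log p$. "With high probability" means with probability tending to one as $n\to\infty$.

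## 2. Basics of spurious fixed points

### 2.1. Setup

Let $y=X\beta^*+\epsilon$, where $\beta^*$ is deterministic and supported on a set $S$ of size $s\ge1$. Put $N=S^c$. The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma/n)$ vectors, with $p\ge2n$ and $\nu I\preceq\Sigma\preceq I$. The noise is independent of $X$ and satisfies $\|\epsilon\|^2=(1+o_P(1))n\sigma^2$. We call the case $\Sigma=I$, $\nu=1$ the *standard design*.

The objective is
$$
f(\beta)=\tfrac12\|y-X\beta\|^2+\sum_jP(|\beta_j|).
$$
Here $P(0)=0$, $P'(0)=\lambda$, and $P'$ is nonnegative, nonincreasing and $L$-Lipschitz on $[0,\infty)$, with $L<\nu$. Let $\lambda_0=\sigma\sqrt{2\log p}$ be the universal threshold. Throughout, $\nu$, $L$ and $\vartheta\in(0,1]$ are fixed, and
$$
\lambda\ge(1+\vartheta)\lambda_0,\qquad \lambda^2s+\lambda\|\beta^*\|_1=o(n\sigma^2).\tag{2}
$$
For $\lambda\asymp\lambda_0$, the second requirement holds if $s\log p=o(n)$ and the signal-to-noise ratio $\|\beta^*\|^2/(n\sigma^2)$ is $o(n/(s\log p))$.

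Write $\xi=X^\top(y-X\beta)$. A point $\beta$ is *stationary* if, for every $j$,
$$
\xi_j=\operatorname{sgn}(\beta_j)P'(|\beta_j|)\ \text{ when }\beta_j\ne0,\qquad|\xi_j|\le\lambda\ \text{ when }\beta_j=0.\tag{3}
$$
Every fixed point of (1) is stationary, for every directionally differentiable $\psi$ [14, Lemma 4]. Conversely, every stationary point is a fixed point of LLA. We call $\beta$ *critical* if (3) holds for $j\in S\cup\operatorname{supp}\beta$.

**Definition 1.** A critical point is *accurate* if $\|\beta-\beta^*\|\le4\lambda\sqrt s/(\nu-L)$. A stationary point that is not accurate is *spurious*.

Let $\delta=\beta-\beta^*$ and $\Psi(\beta)=\sum_j|\beta_j|P'(|\beta_j|)$.

**Lemma 1.** *Every critical point satisfies*
$$
\|X\delta-\epsilon/2\|^2+\Psi(\beta)\le\|\epsilon\|^2/4+\lambda\|\beta^*\|_1=(1+o_P(1))\,n\sigma^2/4.\tag{4}
$$

The next lemma is the known local theory [10, 11] in the form we need. Let $\bar\beta$ minimize $f$ over vectors supported on $S$.

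**Lemma 2.** *There is $c_0=c_0(\nu,L,\vartheta)>0$ such that the following hold with high probability.*

*(i) A critical point is accurate if and only if $\|\beta_N\|_1\le c_0\lambda n/\ell$.*

*(ii) For the standard design, $\bar\beta$ is stationary and is the only accurate critical point.*

If $P'$ vanishes beyond $t_0$ and $\min_{j\in S}|\beta_j^*|\ge t_0+2\sigma\sqrt{\log n}$, then under the standard design $\bar\beta$ is, with high probability, the oracle least squares estimator.

### 2.2. Abundance

**Theorem 1.** *Consider the standard design with $p\ge n^3$. Suppose $tP'(t)=o(\sigma^2\log p)$ for some $t\in[\lambda_0,T\lambda_0]$, with $T$ fixed. Then, with high probability, $f$ has at least $e^n$ spurious local minimizers, each satisfying*
$$
\|\beta\|_0\le Cn/\log p,\qquad\|X(\beta-\beta^*)\|^2\ge n\sigma^2/2,
$$
*where $C$ depends only on $T$ and $L$.*

The theorem applies to SCAD and MCP whenever $\lambda\asymp\lambda_0$. Each of these minimizers uses a vanishing fraction of the degrees of freedom and yet absorbs most of the noise. Thus local minimality and $\|\beta\|_0=o(n)$ do not imply accuracy. What matters is how the point was obtained.

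## 3. Analysis of working-set algorithms

**Definition 2 (Working-set algorithm).** A working-set algorithm builds a set $\mathcal W\subset[p]$ one index at a time. To choose the next index it may use $y$, $X^\top y$, the vectors $X_j$ and $X^\top X_j$ for all $j$ already in $\mathcal W$, independent randomness, and unlimited computation.

Such an algorithm can evaluate $f$ and the full gradient of the loss at any number of points supported on $\mathcal W$.

**Example 1 (Surrogate algorithms).** The class contains iterative thresholding, iterative quantile thresholding, and their two accelerated versions in [14]. It also contains LLA and DC programming with a proximal gradient inner solver. Take $\mathcal W$ to be the set of variables that are ever nonzero. Line searches and continuation in $\lambda$ are allowed, with a deterministic bound used in place of the spectral norm of $X$. The start may be any point independent of the data, or the output of another working-set algorithm.

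**Example 2 (Screening).** The class also contains marginal and iterated screening by inner products with residuals [4], orthogonal matching pursuit, and LARS-type path following.

**Theorem 2.** *Consider the standard design. Fix $x\in(0,1)$ and suppose that*
$$
(1-x)t+P'(t)\ge(1+\vartheta)\lambda_0\qquad\text{for all }t\ge0.\tag{5}
$$
*Let $\mathcal W$ be produced by any working-set algorithm, with $|\mathcal W|\le xn$. Then, with high probability, the restriction of $f$ to the coordinates $\mathcal W\cup S$ has exactly one stationary point, namely $\bar\beta$. In particular, every stationary point of $f$ supported on $\mathcal W$ equals $\bar\beta$.*

Since $P'(t)\ge\lambda-Lt$, condition (5) holds whenever $x\le1-L$. For SCAD and MCP, whose derivatives first vanish at $t_0=a\lambda$, checking the breakpoints shows that (5) is equivalent to
$$
x\le1-\frac{(1+\vartheta)\lambda_0}{a\lambda}.\tag{6}
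$$
Stopping an algorithm when it asks for more than $xn$ columns gives the following.

**Corollary 1.** *Under the standard design, take SCAD with $a=3.7$ and any algorithm of Example 1. With high probability, either more than $0.72n$ variables become nonzero during the run, or every stationary accumulation point of the iterates equals $\bar\beta$.*

Theorem 2 also justifies reusing the data after screening. If a procedure of Example 2 visits at most $xn$ variables and retains $S$, then the second-stage penalized regression has the single stationary point $\bar\beta$.

**Remark 1 (Sharpness).** The level $\lambda_0$ cannot be lowered. For $\lambda\le(1-\vartheta)\lambda_0$, the maximum of $|X_j^\top(y-X\bar\beta)|$ over $j\in N$ exceeds $\lambda$ with high probability, so $\bar\beta$ is not stationary.

The order of the budget is also optimal for SCAD and MCP. Any $n+1$ columns almost surely have a null vector with no zero entry. Adding a large multiple of it to an interpolant of $y$ gives zero loss with all $n+1$ coefficients in the flat part of $P$, which is a spurious local minimizer. So the critical budget lies between the bound in (6) times $n$ and $n+1$.

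**Remark 2 (Technical treatment).** Theorem 2 does not come from convexity. Even for $0.7n$ columns chosen in advance, the smallest eigenvalue of the Gram matrix is about $0.03$, while SCAD has concavity $0.37$.

The proof uses the order of selection. When a column is selected, a part of it with squared length at least about $1-x$ is still unobserved, and only later columns can cancel that part. In a suitable basis the selected design is therefore triangular with a large diagonal. We contradict (4) by testing against a vector whose weights decay backward in time.

## 4. Two further classes of algorithms

We now allow dense iterates and a general covariance $\Sigma$. Let $\mathcal B_x$ be the set of spurious stationary points with at most $xn$ coefficients larger than $\lambda/2$ in magnitude. An output $\tilde\beta$ *approaches* $\mathcal B_x$ if its distance from $\mathcal B_x$ is at most $\sigma\sqrt n$.

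**First-order algorithms.** The first class may use $y$ freely, but sees $X$ only through adaptively chosen products $Xv$ and $X^\top u$. One gradient evaluation takes two products.

**Theorem 3.** *For every $x\in(0,1)$ there are $A,c>0$, depending only on $x,\nu,L$, such that the following holds when $\lambda\ge A\sigma\sqrt{\log p}$. Suppose a possibly randomized algorithm uses $q$ products and returns $\tilde\beta$ with $\|\tilde\beta\|\le\Lambda\sigma\sqrt n$, where*
$$
(q+1)\log(2\Lambda+5)\le cn .
$$
*Then the probability that $\tilde\beta$ approaches $\mathcal B_x$ tends to zero.*

For polynomially bounded outputs this allows order $n/\log n$ iterations, with arbitrary mirror maps, momentum and nonlinear processing.

**Stable algorithms.** The second class sees all of $X$. Write $X=M+\sqrt\nu\,G$, where $G$ has independent $\mathcal N(0,1/n)$ entries and $M$ is independent of $G$ with $\mathcal N(0,(\Sigma-\nu I)/n)$ rows. Let $X^\eta$ be obtained by replacing $G_N$ with $e^{-\eta}G_N+\sqrt{1-e^{-2\eta}}\,G_N'$, where $G'$ is an independent copy. Then $(X^\eta,y)$ has the same law as $(X,y)$.

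**Theorem 4.** *For every $x\in(0,1)$ there are $A,c>0$, depending only on $x,\nu,L$, such that the following holds when $\lambda\ge A\sigma\sqrt{\log p}$. For every algorithm $\tilde\beta(X,y)$ and every $\eta\in[1/n,1]$,*
$$
\mathbb P(\tilde\beta\text{ approaches }\mathcal B_x)\le\Big\{\mathbb P\big(\|\tilde\beta(X,y)-\tilde\beta(X^\eta,y)\|>\sigma\sqrt n\big)+e^{-c\eta n}\Big\}^{1/2}+o(1).\tag{7}
$$
*A randomized algorithm uses the same seed in both runs.*

*In particular, the left-hand side tends to zero if $\tilde\beta$ is a polynomial of degree $D\ge1$ in the entries of $X$, with $\mathbb E\|\tilde\beta-\beta^*\|^2\le Bn\sigma^2$, $B\ge1$ and $DB=o(n)$.*

Degree $D$ is commonly read as a proxy for running time exponential in $D$, up to logarithmic factors. This reading is a heuristic. Under it, Theorem 4 is consistent with exhaustive search over the $e^{O(n)}$ supports of Theorem 1 being essentially the fastest way to find one of those minimizers.

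A very slight change of penalty removes the size restriction in $\mathcal B_x$.

**Corollary 2.** *Consider the standard design with $p\ge n^3$. Let $\lambda=A\sigma\sqrt{\log p}$ for a sufficiently large constant $A$, and*
$$
P'(t)=\max\Big\{\lambda-\frac t2,\ \frac{\sigma^2}{2\max(t,\lambda)}\Big\}.
$$
*With high probability, $f$ has one accurate stationary point and at least $e^n$ spurious local minimizers. A first-order algorithm as in Theorem 3, or a polynomial as in Theorem 4, approaches the set of all spurious stationary points with probability tending to zero.*

Indeed, $tP'(t)\ge\sigma^2/2$ for $t>\lambda/2$, so (4) places every spurious point in $\mathcal B_{2/3}$. Theorem 1 applies with $t=2\lambda$, and Lemma 2 gives the accurate point. This penalty is MCP with an added shrinkage of at most $\sigma^2/(2\lambda)=o(\sigma)$.

## 5. Summary

This paper separated the existence of bad fixed points from their reachability. For SCAD and MCP they exist with order $n/\log p$ variables, but three classes of algorithms cannot reach them until order $n$ variables are involved. The resulting guarantee needs no warm start, and the user can check its premise by counting variables.

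The results have limits. They concern Gaussian designs under (2), and they do not cover all polynomial-time algorithms. They do not assert that a given algorithm converges or stays sparse. The exact fraction in Remark 1 remains open, as does the extension of Theorems 3 and 4 down to $\lambda_0$.

## Appendix A. Proofs

By scaling, $\sigma=1$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_S$. Since $P'(t)\ge\lambda-t$,
$$
\lambda\|\beta_N\|_1\le\Psi(\beta)+\|\beta_N\|^2.\tag{A.1}
$$
Besides Gaussian concentration for Lipschitz functions, we use two published results.

**(DS)** [2, Theorem II.13] Let $d\le n$. The singular values of an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries lie within $\sqrt{d/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$.

**(T)** [16, Gaussian case] For every $b>1$ there are $u,v>0$ with the following property. Let $G$ be $m\times d$ with independent standard normal entries, where $m\ge bd$ and $m$ is large enough. Then $\mathbb P(s_{\min}(G+M)\le u\sqrt m)\le e^{-vm}$ for every deterministic $M$.

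### A.1. Proofs of Lemmas 1 and 2

Since $\xi=X^\top(\epsilon-X\delta)$,
$$
\|X\delta\|^2+\langle\xi,\delta\rangle=\langle\epsilon,X\delta\rangle.\tag{A.2}
$$
At a critical point, $\langle\xi,\delta\rangle\ge\Psi(\beta)-\lambda\|\beta^*\|_1$. Completing the square proves Lemma 1.

For Lemma 2, fix $\gamma\in(0,1)$ with $(1-\gamma)^2\nu>(\nu+L)/2$, and let $m=\lfloor\gamma^2n/(16\ell)\rfloor$. By (DS) and a union bound, with high probability every $X_{S\cup K}$ with $|K|\le m$ has its singular values in $[(1-\gamma)\sqrt\nu,\,2]$.

Split $v_N$ into blocks of size $m$ in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|v_N\|_1/\sqrt m$. Hence, for all $v$,
$$
(1-\gamma)\sqrt\nu\|v\|-C\sqrt{\ell/n}\,\|v_N\|_1\le\|Xv\|\le2\|v\|+C\sqrt{\ell/n}\,\|v_N\|_1,\tag{A.3}
$$
and therefore
$$
\tfrac12(\nu+L)\|v\|^2\le\|Xv\|^2+C_1(\ell/n)\|v_N\|_1^2.\tag{A.4}
$$
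Set $c_0=\vartheta/(4C_1)$.

(i) With high probability, $\|X^\top\epsilon\|_\infty\le(1+\vartheta/2)\lambda_0\le(1-\vartheta/4)\lambda$. Use this and $P'(t)\ge\lambda-Lt$ in (A.2):
$$
\|X\delta\|^2+(\vartheta/4)\lambda\|\beta_N\|_1\le L\|\delta\|^2+2\lambda\sqrt s\,\|\delta\|.
$$
If $\|\beta_N\|_1\le c_0\lambda n/\ell$, then (A.4) gives $\frac12(\nu-L)\|\delta\|\le2\lambda\sqrt s$, so $\beta$ is accurate. Conversely, if $\beta$ is accurate, the display gives $\lambda\|\beta_N\|_1=O(\lambda^2s)=o(n)$, which is below $c_0\lambda^2n/\ell$.

(ii) The function $P(|t|)+Lt^2/2$ is convex, so the problem restricted to $S$ is strongly convex and $\bar\beta$ is well defined. It is critical, and (4) shows that $\bar r=y-X\bar\beta$ has norm at most $(1+o_P(1))\sqrt n$.

Since $\bar r$ is independent of $X_N$, with high probability $\|X_N^\top\bar r\|_\infty\le(1-\vartheta/4)\lambda$. Thus $\bar\beta$ is stationary, and it is accurate by (i).

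Let $\beta$ be any accurate critical point and $v=\beta-\bar\beta$. Subtract the two sets of equations (3) and take the inner product with $v$:
$$
\|Xv\|^2+(\vartheta/4)\lambda\|\beta_N\|_1\le L\|v\|^2.
$$
By (i) and (A.4), $v=0$. ∎

### A.2. Proof of Theorem 1

Condition on $\epsilon$, with $\|\epsilon\|^2=(1+o(1))n$. Let $\gamma>0$ be a small constant depending on $L$, and set
$$
k=\lceil C_0n/\ell\rceil,\qquad\rho=\gamma\sqrt n/t,\qquad E=\log(\sqrt k/\rho).
$$
For $C_0\ge1$ we have $0\le E\le\log(2T\sqrt{C_0}/\gamma)$. We can therefore fix $C_0$ with $C_0\ge8(E+1)$.

**Step 1: many sums of columns are aligned with the noise.** This is a second moment calculation of the kind used in [8, 17]. Choose $k$ disjoint groups in $N$, each of size $Q=\lfloor(p-s)/k\rfloor$. A *word* $K$ picks one index from each group. Put $v_K=\sum_{j\in K}X_j$.

Let $\mathcal D$ be the ball of radius $\rho$ about $\epsilon/(2t)$. It lies within distance $\sqrt k$ of the origin. Let $Z$ count the words with $v_K\in\mathcal D$.

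On $\mathcal D$, the density of $v_K$ is at least $(2\pi k/n)^{-n/2}e^{-n/2}$. Also, $\mathcal D$ contains a cube of side $2\rho/\sqrt n$. Therefore
$$
\alpha:=\mathbb P(v_K\in\mathcal D)\ge e^{-n(E+1)},\qquad\mathbb EZ=Q^k\alpha\ge e^{3n},
$$
where we used $Q\ge\sqrt p$.

If two words share $i$ indices, their sums have correlation $u=i/k$. For standardized values $a,b$ with $\|a\|^2,\|b\|^2\le n$, the ratio of the joint density to the product of the marginals is
$$
(1-u^2)^{-n/2}\exp\Big\{\frac{2u\langle a,b\rangle-u^2(\|a\|^2+\|b\|^2)}{2(1-u^2)}\Big\}\le(1-u^2)^{-n/2}e^{un}.
$$
This is at most $e^{2un}$ for $u\le1/2$. For $u>1/2$, bound the joint probability by $\alpha\le\alpha^2e^{n(E+1)}$. In both cases, the probability that both sums lie in $\mathcal D$ is at most $\alpha^2e^{2(E+1)un}\le\alpha^2p^{i/4}$.

The overlap of two uniform words is binomial with parameters $k$ and $1/Q$. Since $k\le n\le p^{1/3}$,
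$$
\mathbb EZ^2/(\mathbb EZ)^2\le(1+p^{1/4}/Q)^k\le\exp(3p^{-1/12})\to1.
$$
So $Z\ge\mathbb EZ/2$ with high probability.

**Step 2: a typical such word carries a local minimizer.** Fix $K$ and condition on $v_K\in\mathcal D$. The centered columns $X_j-v_K/k$, $j\in K$, are independent of $v_K$. Consider the linear map
$$
Y(g,w)=X_Kg+X_Sw,\qquad g\perp\mathbf 1,\quad w\in\mathbb R^S.
$$
In orthonormal coordinates it is a Gaussian matrix with $o(n)$ columns, independent of $v_K$. With conditional probability $1-o(1)$, its singular values lie within $\gamma$ of $1$ and $\|Y^\top\epsilon\|\le\gamma\sqrt n$.

Parametrize the vectors supported on $K\cup S$ by $\beta_K=2t\chi\mathbf 1+g$ and $\beta_S=\beta_S^*+w$, with $\chi\in[1/2,3/2]$. At $(g,w)=0$ the residual is within $3\gamma\sqrt n$ of $(1-\chi)\epsilon$.

For fixed $\chi$, the objective is $(1-L)/2$-strongly convex in $(g,w)$. At zero it has a subgradient of norm at most $7\gamma\sqrt n+\lambda\sqrt s$, because the penalty gradient on $K$ is parallel to $\mathbf 1$. The minimizing $(g,w)$ thus has norm $O(\gamma\sqrt n)$ and lowers the objective by $O(\gamma^2n)$. The implied constants depend only on $L$.

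As $\chi$ varies, $kP(2t\chi)$ changes by at most $2ktP'(t)=o(n)$. The partially minimized objective is therefore
$$
\text{const}+\tfrac n2(1-\chi)^2+O(\gamma n).
$$
Its smallest minimizer has $|\chi-1|=O(\sqrt\gamma)$ and so is interior. This gives a local minimizer $\beta^K$ of $f$ on the coordinates $K\cup S$. For small $\gamma$, its residual $r$ satisfies $\|r\|\le\sqrt n/4$.

The remaining columns are independent of $r$. With conditional probability $1-o(1)$, they all satisfy $|X_j^\top r|\le\lambda/2$. By convexity of the loss and continuity, setting those coordinates to zero does not increase $f$ near $\beta^K$. So $\beta^K$ is a local minimizer on $\mathbb R^p$.

It has at most $k+s$ nonzero entries, and $\|X\delta\|^2=\|\epsilon-r\|^2\ge n/2$. Moreover, $\|\delta\|^2\ge kt^2\ge n$, so it is spurious by (2).

**Step 3: counting.** By Markov's inequality, with high probability Step 2 fails for at most $\mathbb EZ/4$ of the words counted by $Z$.

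A zero entry of $\beta^K$ on $K$ requires $|g_j|\ge t$. For small $\gamma$ there are at most $n/\ell$ such entries. Each minimizer therefore arises from at most $Q^{n/\ell}\le e^n$ words. This leaves at least $e^{2n}/4\ge e^n$ distinct minimizers. ∎

### A.3. Proof of Theorem 2

**Step 1: triangular form.** Reveal $S$, $X_S$ and $\epsilon$ to the algorithm. Let $j_1,\dots,j_q$ be its selections in $N$, padded so that $q=\lfloor xn\rfloor$. Let $H_i$ be the span of $X_S,\epsilon,X_{j_1},\dots,X_{j_i}$.

Put $u_0=\Pi\epsilon/\|\Pi\epsilon\|$. For $i\ge1$, write the component of $X_{j_i}$ orthogonal to $H_{i-1}$ as $d_iu_i$, with $\|u_i\|=1$ and $d_i>0$.

Let $\mathcal F_i$ be generated by the revealed data, the random seed, the first $i$ selected columns, and the projections of all columns on $H_i$. Then $j_{i+1}$ is $\mathcal F_i$-measurable. By induction, given $\mathcal F_i$, the projections of the unselected columns on $H_i^\perp$ are independent centered Gaussian vectors with covariance $I/n$ on that space. This has two consequences.

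First, $nd_i^2$ is $\chi^2_{n-s-i}$. With high probability,
$$
\min_id_i\ge(1-o(1))\sqrt{1-x},\qquad\|\Pi\epsilon\|=(1+o(1))\sqrt n.
$$

Second, the numbers $\Gamma_{ij}=\sqrt n\langle u_i,X_j\rangle$, for $j\in N\setminus\{j_1,\dots,j_i\}$, are standard normal, independent of each other and of the earlier rows. Fill the remaining entries with fresh standard normals. The resulting matrix $\Gamma$, with rows $0,\dots,q$ and columns $\Gamma_j$, has independent standard normal entries, and
$$
\langle u_i,X_{j_k}\rangle=\begin{cases}\Gamma_{ij_k}/\sqrt n,&i<k,\\ d_k,&i=k,\\0,&i>k.\end{cases}\tag{A.5}
$$

**Step 2: a uniform bound above the diagonal.** For $w\in\mathbb R^{q+1}$, let $w_{<k}$ keep only the entries with index below $k$.

**Lemma A.1.** *Fix $\zeta\in(0,1/4]$ and $m=o(n)$. With high probability, every $m$-sparse $w$ with $\|w\|\le1$ admits a nonnegative vector $e$ such that*
$$
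|\langle w_{<k},\Gamma_j\rangle|\le\lambda_0(\|w_{<k}\|+4\zeta)+e_j\qquad\text{for all }j,k,
$$
*and $\|e\|=o(\sqrt n)$ uniformly in $w$.*

*Proof.* For fixed $w$ in the unit ball, define
$$
e_j(w)=\max_k\big(|\langle w_{<k},\Gamma_j\rangle|-(1+\zeta)\lambda_0\|w_{<k}\|\big)_+.
$$
A standard normal $g$ satisfies $\mathbb E(|g|-\tau)_+^2\le e^{-\tau^2/2}$. Hence $\mathbb E\|e(w)\|^2\le np^{-2\zeta}=o(n)$. Also, $\|e(w)\|$ is a $1$-Lipschitz function of $\Gamma$.

For each support of size $m$, take a $\zeta$-net of its unit ball. There are $e^{o(n)}$ net points in all. By Gaussian concentration, $\|e(w)\|=o(\sqrt n)$ simultaneously at all of them with high probability.

Any admissible $w$ can be expanded as $\sum_{i\ge0}\zeta^iw^i$, with net points $w^i$ and $\|w-w^0\|\le\zeta$. Take $e=\sum_i\zeta^ie(w^i)$. The claim follows from
$$
(1+\zeta)\Big(\|w_{<k}\|+\zeta+\frac\zeta{1-\zeta}\Big)\le\|w_{<k}\|+4\zeta.\qquad∎
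$$

**Step 3: the test vector.** Let $\beta$ be stationary for the restricted problem. It is critical, so (4) holds. Write $z_k=\beta_{j_k}$, and call $k$ *large* if $|z_k|>\vartheta\lambda_0/2$. Define
$$
a_k=2\sqrt{(1-x)/n}\,|z_k|\,1_{\{k\text{ large}\}},\qquad\theta_q=1,\qquad\theta_{k-1}=\frac{\theta_k}{\sqrt{1+a_k^2}}.
$$
Since $\sqrt{1+a^2}\le1+a^2/2$,
$$
a_k^2\theta_{k-1}\ge2(\theta_k-\theta_{k-1}).\tag{A.6}
$$

Let $\underline\theta=\vartheta/20$, and let $h\ge0$ be the first index with $\theta_h\ge\underline\theta$. Put
$$
w_0=-\theta_0,\qquad w_k=\operatorname{sgn}(z_k)a_k\theta_{k-1}\quad(k\ge1),
$$
and then set the entries with index below $h$ to zero. Because $\theta_k^2-\theta_{k-1}^2=a_k^2\theta_{k-1}^2$, we have $\|w\|\le1$ and $\|w_{<k}\|\le\theta_{k-1}$.

Next,
$$
\sum_{k>h}a_k^2\le\prod_{k>h}(1+a_k^2)=\theta_h^{-2}\le\underline\theta^{-2}.
$$
So there are $O(n/\ell)$ large indices after $h$, and their $z_k^2$ sum to $O(n)$. For an index that is not large, (5) gives
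$$
P'(|z_k|)\ge(1+\vartheta/2)\lambda_0\ge|z_k|.\tag{A.7}
$$
Those $z_k^2$ therefore sum to at most $\Psi(\beta)=O(n)$.

Thus $w$ is $O(n/\ell)$-sparse, and Lemma A.1 applies with $\zeta=\vartheta\underline\theta/16$. By Cauchy–Schwarz, $\sum_{k>h}|z_k|e_{j_k}=o(n)$. All error terms here and below are uniform in $\beta$.

**Step 4: comparison with (4).** The vector $\tilde w=\sum_iw_iu_i$ is orthogonal to the columns of $X_S$. For $k\le h$ we have $w_{<k}=0$. For $k>h$ we have $4\zeta\le\vartheta\theta_{k-1}/4$. Hence (A.5) and Lemma A.1 give
$$
\begin{aligned}
\sqrt n\,\langle\tilde w,X\delta-\epsilon/2\rangle\ge{}&\frac n2\theta_01_{\{h=0\}}+(1-o(1))\frac n2\sum_{k\ge\max(h,1)}a_k^2\theta_{k-1}\\
&-(1+\vartheta/4)\lambda_0\sum_{k>h}|z_k|\theta_{k-1}-o(n).
\end{aligned}\tag{A.8}
$$
Use (5) for large indices, where $(1-x)z_k^2=na_k^2/4$, and (A.7) for the others. In both cases,
$$
(1+\vartheta/4)\lambda_0|z_k|\le(1-\vartheta/4)\frac n4a_k^2+(1-\vartheta/6)|z_k|P'(|z_k|).
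$$

Insert this in (A.8), use $\theta_{k-1}\le1$ in the penalty terms, and telescope with (A.6). Every vector $v$ satisfies $\|v\|^2\ge\sqrt n\langle\tilde w,v\rangle-n/4$. With $\theta_*=\theta_{\max(h,1)-1}$, we obtain
$$
\|X\delta-\epsilon/2\|^2+\Psi(\beta)\ge\Big(1+\frac\vartheta8\Big)\frac n2(1-\theta_*)+\frac n2\theta_01_{\{h=0\}}-\frac n4+\frac\vartheta6\Psi(\beta)-o(n).
$$
By (4), the left-hand side is at most $n/4+o(n)$.

If $h\ge1$, then $\theta_*<\vartheta/20$ and the right-hand side is at least $n/4+\vartheta n/32-o(n)$, a contradiction. So $h=0$, and the inequality becomes
$$
\frac{\vartheta n}{16}(1-\theta_0)+\frac\vartheta6\Psi(\beta)\le o(n).
$$
Hence $\Psi(\beta)=o(n)$ and $\sum_ka_k^2\le\theta_0^{-2}-1=o(1)$. With (A.7), this gives $\|\beta_N\|^2=o(n)$. By (A.1), $\lambda\|\beta_N\|_1=o(n)$, and Lemma 2 gives $\beta=\bar\beta$. Lemma 2 also shows that $\bar\beta$ is stationary. ∎

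### A.4. A reduction for Theorems 3 and 4

By (T), there are $\kappa,c_1\in(0,1]$, depending only on $x$ and $\nu$, with the following property. Let $Y$ be an $m\times d$ matrix with $m\le n$ and $m-d\ge(1-x)n/2$. Suppose its entries are independent Gaussians with arbitrary means and a common variance of at least $\nu/(2n)$. Then
$$
\mathbb P(s_{\min}(Y)\le\kappa)\le e^{-c_1n}.\tag{A.9}
$$
Set $R=4/\kappa$ and $j_0=\lfloor16(R+5)^2n/\lambda^2\rfloor$. By taking $A$ large, we can make $j_0\ell/n$ as small as we wish. Define
$$
\mathcal Z=\Big\{z\in\mathbb R^N:\ \|z\|_0\le xn,\ \min_{j\in\operatorname{supp}z}|z_j|>\frac\lambda2,\ \|z\|>R\sqrt n,\ \|\Pi X_Nz\|\le4\sqrt n\Big\}.
$$

**Lemma A.2.** *For $A$ large, with high probability every $\beta\in\mathcal B_x$ has $\beta_N$ within distance $\sqrt n$ of $\mathcal Z$.*

*Proof.* By (4), $\Psi(\beta)\le n/2$ and $\|X\delta\|\le2\sqrt n$. Write $\beta_N=z+b$, where $z$ holds the entries larger than $\lambda/2$ in magnitude.

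Since $P'\ge\lambda/2$ on $[0,\lambda/2]$, we have $\|b\|_1\le n/\lambda$ and $\|b\|^2\le n/2$. For large $A$, (A.3) gives $\|X_Nb\|\le2\sqrt n$. Hence $\|\Pi X_Nz\|\le4\sqrt n$.

Lemma 2(i) with $\vartheta=1$, together with (A.1), gives $\|\beta_N\|^2\ge(c_0A^2-1)n$. So $\|z\|>R\sqrt n$ for large $A$. ∎

It remains to bound the probability that $\tilde\beta_N$ is within $2\sqrt n$ of a point of $\mathcal Z$. In both proofs we condition on $M$, $G_S$, $\epsilon$ and the random seed, so that only $G_N$ is random.

### A.5. Proof of Theorem 3

Treat $X\tilde\beta$ as product number $q+1$. Let $V_i\subset\mathbb R^N$ be spanned by the $N$-parts of the vectors multiplied by $X$ in the first $i$ products. Let $H_i\subset\mathbb R^n$ be spanned by the vectors multiplied by $X^\top$ in those products, together with $X_S$ and $X_NV_i$. Then $\dim H_i\le s+i$.

We use the usual conditioning property of adaptive Gaussian queries (see, for example, [15]). Given the first $i$ answers, the block of $G_N$ from $V_i^\perp$ to $H_i^\perp$ still has independent $\mathcal N(0,1/n)$ entries. This follows by induction, since each product reveals at most one new row or column in a basis determined by the past. The space $V_{i+1}$ is also determined by the first $i$ answers.

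Take a $\sqrt n$-net of the ball of radius $(\Lambda+2)\sqrt n$ in $V_{i+1}$, of size at most $(2\Lambda+5)^{q+1}\le e^{cn}$. Let $\mathcal K_i$ consist of the sets of size at most $xn$ that differ in at most $j_0$ elements from $\{j:|v_j|>\lambda/4\}$ for some net point $v$. Then $|\mathcal K_i|\le e^{cn}p^{2j_0}$, and $\mathcal K_i$ is determined by the first $i$ answers.

Write $P_U$ for the orthogonal projection onto $U$. For $K\in\mathcal K_i$, apply (A.9) to the block of $X_N$ from $P_{V_i^\perp}\mathbb R^K$ to $H_i^\perp$. Take $c$ small and $A$ large. A union bound shows that, with high probability,
$$
\|P_{H_i^\perp}X_Nz\|\ge\kappa\|P_{V_i^\perp}z\|\qquad\text{whenever }i\le q\text{ and }\operatorname{supp}z\in\mathcal K_i.\tag{A.10}
$$
Here we used $X_NV_i\subset H_i$.

Suppose that $z\in\mathcal Z$ is within $2\sqrt n$ of $\tilde\beta_N$. Put $D_i=\|P_{V_i^\perp}z\|$. Then $D_0>R\sqrt n$ and $D_{q+1}\le2\sqrt n$, so some $i\le q$ has $D_i>R\sqrt n\ge D_{i+1}$.

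There is a net point $v\in V_{i+1}$ with $\|z-v\|\le(R+1)\sqrt n$. Each index in the symmetric difference of $\operatorname{supp}z$ and $\{j:|v_j|>\lambda/4\}$ has $|z_j-v_j|\ge\lambda/4$. There are thus at most $j_0$ of them, and $\operatorname{supp}z\in\mathcal K_i$. Now (A.10) gives
$$
4\sqrt n\ge\|\Pi X_Nz\|\ge\kappa D_i>4\sqrt n,
$$
a contradiction. ∎

### A.6. Proof of Theorem 4

The chain of solutions below adapts the forbidden structure of Wein [21]. The lower bound in Step 1 is the positive correlation argument of Huang and Sellke [9].

Iterating the map $X\mapsto X^\eta$ gives a stationary reversible Markov chain $X^{(0)},X^{(1)},\dots$. Call a state *successful* if $\tilde\beta_N$ is within $2\sqrt n$ of a point of that state's set $\mathcal Z$. Call a step *stable* if $\tilde\beta$ moves by at most $\sqrt n$. Let $\alpha$ be the probability of success and $\alpha'$ the probability that a step is unstable. Let $a(T)$ be the probability that states $0,\dots,T$ are all successful and all steps between them are stable.

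**Step 1: lower bound.** Two consecutive states are conditionally independent and identically distributed given an intermediate state at time $\eta/2$. So $a(1)\ge\alpha^2-\alpha'$. Conditioning on the middle state and using reversibility gives $a(2T)\ge a(T)^2$. By monotonicity,
$$
a(T)\ge(\alpha^2-\alpha')_+^{2T}\qquad\text{for all }T\ge1.\tag{A.11}
$$

**Step 2: extracting a chain.** Let $T_0=\lceil1/\eta\rceil$ and $m=\lceil16\ell/c_1\rceil$. Take $A$ so large that $mj_0\le(1-x)n/4$ and $2j_0\ell\le c_1n/16$.

On the event defining $a(mT_0)$, there are points $z^t$ in the respective sets $\mathcal Z$ with $\|z^{t+1}-z^t\|\le5\sqrt n$. Put $t_0=0$ and $K_0=\operatorname{supp}z^0$.

For $i=1,\dots,m$, let $t_i$ be the first $t\in(t_{i-1},t_{i-1}+T_0]$ at which the part of $z^t$ outside $K_{i-1}$ has norm greater than $R\sqrt n$, and call round $i$ a *crossing*. If there is no such time, put $t_i=t_{i-1}+T_0$ and call the round a *timeout*. Set
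$$
J_i=\operatorname{supp}z^{t_i}\setminus K_{i-1},\qquad K_i=K_{i-1}\cup J_i.
$$
At time $t_{i-1}$ there is no mass outside $K_{i-1}$. So in either case $\|z^{t_i}_{J_i}\|\le(R+5)\sqrt n$, and $|J_i|\le j_0$. In particular, $n-s-|K_m|\ge(1-x)n/2$.

Let $\Pi_i$ project onto the orthogonal complement of the columns of $X_S$ and $X^{(t_i)}_{K_{i-1}}$. By the definition of $\mathcal Z$ and $R=4/\kappa$,
$$
\text{a crossing implies }\ s_{\min}\big(\Pi_iX^{(t_i)}_{J_i}\big)\le\kappa,\tag{A.12}
$$
$$
\text{a timeout implies }\ s_{\min}\big(\Pi X^{(t_i)}_{K_i}\big)\le\kappa.\tag{A.13}
$$

**Step 3: upper bound.** Fix deterministic values of $K_0$, the sets $J_i$, the times $t_i$ and the round types.

Event (A.12) depends only on the columns in $K_i$. Given the entire trajectories of the columns in $K_{i-1}$, it has probability at most $e^{-c_1n}$, by (A.9).

Event (A.13) depends only on the state at time $t_i$. In a timeout, given the chain up to time $t_{i-1}$, that state has independent Gaussian entries of variance $\nu(1-e^{-2\eta T_0})/n\ge\nu/(2n)$. So (A.9) bounds its conditional probability by $e^{-c_1n}$ too.

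At least $m/2$ rounds have the same type. Use only those rounds, conditioning successively on columns for crossings and on time for timeouts. The fixed configuration then has probability at most $e^{-c_1nm/2}$.

The number of configurations is at most $p^{2n}(2T_0p^{2j_0})^m\le e^{c_1nm/4}$. Therefore $a(mT_0)\le e^{-c_1nm/4}$. Combining this with (A.11),
$$
\alpha^2\le\alpha'+e^{-c_1n/(8T_0)}\le\alpha'+e^{-c_1\eta n/16}.
$$
Average over the conditioning, and apply Jensen's inequality and Lemma A.2. This proves (7).

For a polynomial of degree $D$, the Hermite expansion in $G_N$ gives
$$
\mathbb E\|\tilde\beta(X,y)-\tilde\beta(X^\eta,y)\|^2\le2(1-e^{-\eta D})\,\mathbb E\|\tilde\beta-\beta^*\|^2\le2\eta DBn.
$$
Take $\eta=(nDB)^{-1/2}$. By Markov's inequality, the two terms in braces in (7) are at most $2\sqrt{DB/n}$ and $\exp\{-c\sqrt{n/(DB)}\}$. Both tend to zero. ∎
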